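# Approximation Schemes for Distributionally Robust Fair Transit Resource Allocation with Arbitrary Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the division of a fleet among routes when each route must receive buses of a single type, as in the Distributionally robust Fair transit Resource Allocation model (DrFRAM) of Sun, Xie, and Witten. We give an approximation scheme for arbitrary nonnegative route costs that are non-increasing in capacity. For fixed $\epsilon>0$, it runs in polynomial time and uses only the existing buses. Its total cost, evaluated with route capacities enlarged by $1+\epsilon$, is at most $1+\epsilon$ times the optimum. The number of bus types, their capacities, and their counts are unrestricted.

We obtain the same guarantee for DrFRAM when the type-$\infty$ Wasserstein ball is centered at a mixture of $N$ distributions with independent routes, which includes $N$ empirical samples. The running time is then multiplied by $2^{O(N)}$. At the true capacities, the ratio is $(1+\epsilon)(1+\omega)$, where $\omega$ is the weight of the abandon rate. No ratio below $1+\omega$ is attainable in polynomial time unless P = NP. This determines the approximability of DrFRAM for every fixed $N$.

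*Key words:* Approximation Scheme, Heterogeneous Fleet, Distributionally Robust, Strong Formulations

## 1. Introduction

A transit agency that faces an occupancy limit must decide how to spread its buses over its routes. Sun et al. (2023) formulated this decision as DrFRAM. Every route receives at least one bus, all buses on a route have the same type, and the objective is a worst-case expectation of the highest utilization and abandon rates. They proved NP-hardness, strengthened a mixed-integer formulation, and proposed the No-one-left algorithm. Its additive error bound depends on the unknown optimal solution and on the ratio of peak load to bus capacity. Their work leaves open whether a prescribed accuracy can be reached in polynomial time, even for one scenario.

The difficulty lies in the fleet constraints. Dividing the routes among the types is a bin packing problem in which the size of an item depends on its bin. Approximation schemes usually let each bin overflow slightly, which here would mean dispatching buses that do not exist. The overflow cannot be undone cheaply, since a route with one or two buses has no small fraction to give up. This paper develops a scheme that respects every bus count exactly.

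### 1.1. Literature Reviews

The closest algorithmic results concern uniformly related machines. Hochbaum and Shmoys (1988) gave a polynomial-time approximation scheme (PTAS) for the makespan. Faster schemes appear in Jansen (2010, 2026). Kones and Levin (2019) incorporated job rejection and a constant number of unrelated machine types. These schemes enlarge the machine loads. The makespan problem corresponds to the special case of our model in which all buses have the same capacity and each route has a hard requirement.

Fotakis et al. (2019) obtained constant ratios for jobs that occupy several machines of different speeds. Jiang et al. (2023) obtained constant ratios for reward-maximizing line planning with heterogeneous fleets. We know of no earlier approximation scheme for one-type-per-route allocation with arbitrary fleets.

We borrow several tools. Dynamic programming across scales is from Hochbaum and Shmoys (1988), programs with few integer variables are used as in Jansen (2010), and our grid is of the kind used by Berndt et al. (2022). Section 4 applies the enumeration of linearizations from low-rank concave minimization (Goyal and Ravi 2013, Mittal and Schulz 2013) to a discretized expected maximum, as studied for maximization by Segev and Singla (2020).

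### 1.2. Summary of Main Contributions

(i) We give a polynomial-size linear description of the fleet with a strong rounding property. For all thresholds simultaneously, rounding lowers the number of bus groups whose capacity reaches the threshold by at most a constant, which depends only on $\epsilon$.

(ii) We show that a near-optimal allocation can release enough spare buses to cover this loss below some scale, and that it decomposes above that scale.

(iii) These results give a scheme for arbitrary nonnegative, non-increasing route costs, with a factor $1+\epsilon$ in both cost and capacity (Theorem 1).

(iv) For DrFRAM with a fixed number of samples or product components, we obtain the same guarantee. Without the capacity tolerance, the approximation threshold is exactly $1+\omega$ unless P = NP (Theorem 2 and Proposition 1).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, and $\{t\}$ denotes the fractional part of a number $t$. All data are rational and encoded in binary. Constants in $O(\cdot)$ and degrees of polynomials may depend on $\epsilon$ only.

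**Organization.** Section 2 states the model and the theorems. Sections 3 and 4 reduce DrFRAM to separable costs. Section 5 develops the formulation, Section 6 presents the scheme, and Section 7 concludes.

## 2. Model Formulation

There are $I$ routes and $K$ bus types. Type $k$ has $\eta_k$ buses with usable capacity $\kappa_k$. Both are positive integers, and $\sum_k\eta_k\ge I$. A *bundle* consists of $n\ge1$ buses of one type $k$, and its *size* is $n\kappa_k$. An *allocation* gives each route its own bundle, using at most $\eta_k$ buses of each type $k$. Let $C_i$ be the size given to route $i$, and let $\mathcal C$ be the set of resulting vectors $\boldsymbol C$.

The data $\boldsymbol\xi_i$ of route $i$ specify an alighting proportion $a_{ij}\in[0,1]$ and an arrival count $\lambda_{ij}\in\mathbb Z_+$ at each stop $j$. The loads satisfy
$$L_{i0}=0,\qquad \bar L_{i,j-1}=\lceil(1-a_{ij})L_{i,j-1}\rceil,\qquad L_{ij}=\min\{C_i,\bar L_{i,j-1}+\lambda_{ij}\}.$$
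For a weight $\omega\ge0$, the recourse function of Sun et al. (2023) is
$$\mathcal Q(\boldsymbol C,\boldsymbol\xi)=\max_{i,j}\frac{L_{ij}}{C_i}+\omega\max_{i,j}\Big(1-\frac{C_i-\bar L_{i,j-1}}{\lambda_{ij}}\Big)_+ .$$
The two terms measure utilization and abandonment. A stop with $\lambda_{ij}=0$ has abandon rate zero. A non-integer capacity $C_i\ge1$ is read as $\lfloor C_i\rfloor$.

### 2.1. Wasserstein Ambiguity Set

We allow the nominal distribution
$$\mathbb P_0=\sum_{\ell\in[N]}\rho_\ell\,\mathbb P_{1\ell}\otimes\cdots\otimes\mathbb P_{I\ell},\tag{1}$$
where $\boldsymbol\rho$ is a probability vector and each $\mathbb P_{i\ell}$ is an explicitly listed finite distribution of $\boldsymbol\xi_i$. Point masses recover the empirical distribution of $N$ samples. Already for $N=1$, (1) can have exponentially many scenarios.

Following Sun et al. (2023), let $\|\boldsymbol\xi\|=\max\{\gamma\|\boldsymbol a\|_\infty,\|\boldsymbol\lambda\|_\infty\}$ with $\gamma>0$. The type-$\infty$ Wasserstein ball $\mathcal P$ consists of the distributions of admissible data that can be coupled with $\mathbb P_0$ at distance at most $\theta$ almost surely. The model is
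$$\text{(DrFRAM)}\qquad v^*=\min_{\boldsymbol C\in\mathcal C}V(\boldsymbol C),\qquad V(\boldsymbol C)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,\mathcal Q(\boldsymbol C,\tilde{\boldsymbol\xi}).$$

### 2.2. Main Results

**Theorem 1** *Fix a rational $\epsilon\in(0,1]$. Let $f_1,\dots,f_I:[1,\infty)\to\mathbb Q_+\cup\{\infty\}$ be non-increasing and computable in polynomial time at rational points. One can compute in polynomial time an allocation with*
$$\sum_{i}f_i\big((1+\epsilon)C_i\big)\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}:=\min_{\boldsymbol C'\in\mathcal C}\sum_i f_i(C_i').$$

The costs need not be convex or continuous, and infinite values can express service requirements.

**Theorem 2** *Fix a rational $\epsilon\in(0,1]$. For DrFRAM with nominal distribution (1), one can compute an allocation with*
$$V\big((1+\epsilon)\boldsymbol C\big)\le(1+\epsilon)v^*\qquad\text{and}\qquad V(\boldsymbol C)\le(1+\epsilon)(1+\omega)v^*$$
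*in time $2^{O(N)}$ times a polynomial in the input length.*

In particular, the utilization model ($\omega=0$) has a PTAS whenever $N$ is at most logarithmic in the input length.

## 3. Model Properties

### 3.1. Computational Complexity

The next result explains the form of Theorem 2. Its proof is in Appendix A.1.

**Proposition 1** *The following hold for empirical nominal distributions and $\theta=0$.*

(i) *For fixed $\omega>0$, $N=1$, and $K=2$, it is NP-hard to distinguish $v^*\le1$ from $v^*=1+\omega$.*

(ii) *For $\omega=0$ and $N=1$, there is no fully polynomial approximation scheme unless P = NP.*

(iii) *For $\omega=0$, $K=2$, and unrestricted $N$, every fixed ratio below 2 is NP-hard under the Small Set Expansion Hypothesis.*

### 3.2. Monotonicity and Model Simplification

Let $q_i(c,\boldsymbol\xi_i)$ be the value of $\mathcal Q$ for route $i$ alone with capacity $c$. As in Proposition 3 of Sun et al. (2023), define $\widehat{\boldsymbol\xi}_i$ by $\widehat a_{ij}=(a_{ij}-\theta/\gamma)_+$ and $\widehat\lambda_{ij}=\lambda_{ij}+\lfloor\theta\rfloor$. Set $Z_{i\ell}(c)=\rho_\ell\, q_i(c,\widehat{\boldsymbol\xi}_i)$, where the $\boldsymbol\xi_i\sim\mathbb P_{i\ell}$ are independent.

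**Proposition 2** *Each $Z_{i\ell}(c)$ is non-increasing in $c$, and*
$$V(\boldsymbol C)=\sum_{\ell\in[N]}\mathbb E\max_i Z_{i\ell}(C_i).\tag{2}$$
*Moreover, $V(\boldsymbol C)\le(1+\omega)\alpha V(\alpha\boldsymbol C)$ for all $\boldsymbol C\in\mathcal C$ and $\alpha\ge1$.*

*Proof:* Let $\iota_i$ be the peak load of route $i$ under unlimited capacity. Its utilization at an integer capacity $c$ is $\min\{1,\iota_i/c\}$. Its abandon rate is at most one, and is positive only if its utilization is one. Hence $\mathcal Q=\max_iq_i$, and $\mathcal Q$ is at most $1+\omega$ times the highest utilization. This gives the last claim.

Raising $c$ by one raises each $L_{ij}$ and $\bar L_{ij}$ by zero or one, by induction on $j$. Thus $c-\bar L_{i,j-1}\ge0$ is non-decreasing in $c$, and $q_i$ is non-increasing in $c$.

The loads, and hence $q_i$, are non-decreasing in the arrivals and non-increasing in the alighting proportions. The worst point within distance $\theta$ of $\boldsymbol\xi$ is therefore $\widehat{\boldsymbol\xi}$, which gives (2). □

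By independence, (2) can be evaluated in polynomial time by multiplying distribution functions.

## 4. Linearizing the Objective Function

This section replaces $V$ by a list of separable upper bounds.

**Proposition 3** *Let $1/\epsilon\ge2$ be an integer. There is a list of $2^{O(N)}\cdot\mathrm{poly}$ functions $W(\boldsymbol C)=W_0+\sum_if_i(C_i)$, with $W_0\ge0$ and explicitly constructible $f_i$ as in Theorem 1, such that every member satisfies $V\le W$ on $[1,\infty)^I$, and some member satisfies $\min_{\mathcal C}W\le(1+\epsilon)(1+12\epsilon)v^*$.*

*Proof:* Let $\psi(w)=1-w+w\ln w\ge0$, with the convention $0\cdot\infty=0$. For $w,G\in[0,1]$,
$$\psi(w)-w\ln G-(1-G)=G-w+w\ln(w/G)\ge0.\tag{3}$$
Apply (3) to $G=\prod_i\mathbb P\{Z_{i\ell}(C_i)\le t\}$ and integrate over $t$. For any step functions $w_\ell:\mathbb R_+\to[0,1]$, this gives
$$V(\boldsymbol C)\le\sum_\ell\int_0^\infty\psi(w_\ell(t))\,dt-\sum_i\sum_\ell\int_0^\infty w_\ell(t)\ln\mathbb P\{Z_{i\ell}(C_i)\le t\}\,dt.\tag{4}$$
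The right side is a constant plus a sum of nonnegative, non-increasing functions of the $C_i$.

Let $\boldsymbol C^*$ be optimal. If $v^*=0$, the choice $w_\ell\equiv1$ makes (4) tight at $\boldsymbol C^*$. Otherwise, $v^*$ has polynomial bit length, so one of polynomially many powers of two is some $\widehat v\in[v^*,2v^*]$.

Let $G_\ell$ be the distribution function of $\max_iZ_{i\ell}(C_i^*)$. Let $m_\ell$ be the least positive multiple of $\widehat v/N$ that is at least its mean. Then $\sum_\ell m_\ell\le v^*+\widehat v\le2\widehat v$, which leaves at most $4^N$ possibilities for $(m_\ell)_\ell$.

For $r=0,\dots,\epsilon^{-2}-1$ and $t\in[r\epsilon m_\ell,(r+1)\epsilon m_\ell)$, let $w_\ell(t)$ be $G_\ell(r\epsilon m_\ell)$ rounded down to a multiple of $\epsilon^2$. Let $w_\ell(t)=1$ for $t\ge m_\ell/\epsilon$. Given $m_\ell$, there are $O(1)$ functions of this form, and we list all combinations.

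We now bound the gap in (4) at $\boldsymbol C^*$.

- For $t<m_\ell/\epsilon$, we have $w_\ell\le G_\ell$, so (3) is at most $G_\ell-w_\ell$. Since $G_\ell$ is monotone, this integrates to at most $\epsilon m_\ell+\epsilon^2m_\ell/\epsilon=2\epsilon m_\ell$.
- For $t\ge m_\ell/\epsilon$, Markov's inequality gives $G_\ell\ge1-\epsilon$. Hence $-\ln G_\ell\le(1+2\epsilon)(1-G_\ell)$, and (3) integrates to at most $2\epsilon m_\ell$.

The total gap is at most $4\epsilon\sum_\ell m_\ell\le12\epsilon v^*$.

Finally, replace $-\ln x$ in the last term of (4) by $\int_x^1ds/\underline s$, where $\underline s$ is $s$ rounded down to a power of $1+\epsilon$. This function is non-increasing, takes efficiently computable rational values at positive rationals, and lies between $-\ln x$ and $-(1+\epsilon)\ln x$. □

## 5. A Strong Formulation of the Fleet Constraints

We now turn to Theorem 1 and assume $\mathrm{OPT}<\infty$, since otherwise any allocation suffices. Stops no longer appear, so we reuse the letters $a$ and $j$.

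### 5.1. Rounding the Data

Choose an even $M\ge4$ with $(1+2/M)^3\le1+\epsilon$, and let
$$\Lambda=M!,\qquad \mathcal G=\{a2^e:a\in[M],\ e\in\mathbb Z_+\}.$$
Rounding a positive integer, or a real number at least $M/2$, down to $\mathcal G$ loses a factor of at most $1+2/M$. Round every $\kappa_k$ down to $\mathcal G$, and measure all sizes with the rounded capacities.

A bundle is *large* if it has more than $M$ buses, and *small* otherwise. A family of bundles is *padded* if all their bus counts $n$ belong to $\mathcal G$ and, for each type $k$,
$$\sum_{\text{bundles of type }k}n+\frac2M\sum_{\text{large bundles of type }k}n\le\eta_k.\tag{5}$$

In an optimal allocation, replace each $n>M$ by $n/(1+2/M)$ rounded down to $\mathcal G$. The result is padded, and each size is at least $1/(1+\epsilon)$ times its original value. Thus, for the costs
$$g_i(c)=f_i((1+\epsilon)c),$$
some padded allocation costs at most OPT. It suffices to find an allocation, padded or not, whose $g$-cost is at most $(1+\epsilon)\mathrm{OPT}$.

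Sizes in a padded family lie in the set $S$ of numbers $a2^e\le\max_k\kappa_k\eta_k$ with $a\in[M^2]$ and $e\in\mathbb Z_+$. This set has polynomially many elements, and $O(1)$ elements in any interval whose endpoints have ratio $O(1)$.

### 5.2. Fractional Plans

Partition the types into at most $M$ *chains* according to the odd part of $\kappa_k$. The following definitions apply to each chain separately, with sizes measured in units of that odd part. A type then has capacity $2^j$, and we call $j$ its *grain*.

A *piece* of rank $u$ and grain $j\le u$ consists of $\Lambda2^{u-j}$ buses of one type of grain $j$. A *pack* of shape $(a,u)$, where $a\in[M]$, consists of $\Lambda/a$ bundles of size $a2^u$, and its rank is $u$. Every piece of rank $u$ can be cut into a pack of any shape $(a,u)$. If $j<u$, it can instead be halved into two pieces of rank $u-1$.

A type with $\eta<2M\Lambda^2$ buses forms one *short block*. Every other type, of grain $j$, is divided into three parts:

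- a short block of $s$ buses, where $2M\Lambda\le s<2M\Lambda+\Lambda$ and $s\equiv\eta\pmod\Lambda$;
- a *head* of $h$ pieces of some rank $t\ge j$, where $M\Lambda\le h<2M\Lambda$;
- a *tail* of fewer than $2^{t-j}$ pieces of rank $j$.

This is possible because $(\eta-s)/\Lambda$ is an integer of value at least $M\Lambda$.

Short blocks and heads have classes and patterns.

- The *class* of a short block consists of its grain $j$ and its number of buses, and has *scale* $2^j$. A *pattern* is a multiset of bundles that fit together in the block and have bus counts in $\mathcal G$.
- The class of a head is $(t,h)$, and has scale $2^t$. A pattern $\pi$ is a multiset of sizes $a2^e$, with $a\in[M]$ and $e\ge t$, whose sum $\|\pi\|$ is at most $h\Lambda2^t$. It fits every head of the class and *releases* $r(\pi)=\lfloor h-\|\pi\|/(\Lambda2^t)\rfloor$ pieces of rank $t$.

There are $O(1)$ classes per scale and $O(1)$ patterns per class. Each pattern has $O(1)$ bundles, with sizes between the scale and $O(1)$ times the scale.

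A *fractional plan* gives each short block and each head $B$ a probability vector $(y_{B\pi})_\pi$ over its patterns. It also gives each head and each tail $B$ amounts $p_{Bau}\ge0$ of packs of shape $(a,u)$. A head of rank $t$ and grain $j$ uses only ranks $j\le u\le t$, subject to
$$\sum_{a,u}2^up_{Bau}\le2^t\sum_\pi r(\pi)y_{B\pi}.$$
A tail uses only rank $j$, and $\sum_ap_{Baj}$ is at most its number of pieces. These constraints define a polytope of polynomial size.

The *totals* of a plan are
$$Y_{\mathcal K\pi}=\sum_{B\text{ in class }\mathcal K}y_{B\pi},\qquad P_{au}=\sum_Bp_{Bau}.$$
Each total *carries* the bundles of its pattern or pack. The *profile* $\nu(\sigma)$ of a family is its number of bundles of size at least $\sigma$. The profile of a plan is defined in the same way, summing over all chains in the original units and weighting each carried bundle by its total. It is linear in the plan.

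**Proposition 4** *Every padded family has a fractional plan whose profile is at least as large. The plan is constructed type by type. Each type contributes a multiple of $1/\Lambda$ to every total, and contributes only to totals whose bundles have sizes that occur in the type's part of the family or equal its bus capacity.*

The proof is in Appendix A.2.

### 5.3. Rounding a Fractional Plan

Rounding every total down loses $O(1)$ bundles per scale, and these losses would accumulate in the profile. We prevent this by cutting the freed buses into smaller bundles.

**Proposition 5** *There is a positive integer $R$, depending only on $M$, with the following property. Given a fractional plan with profile $\nu$, one can compute in polynomial time a family of disjoint bundles whose profile satisfies*
$$\nu'(\sigma)\ge\nu(\sigma)-R\qquad\text{for all }\sigma.$$
*Moreover, $\nu'(\sigma)\ge\nu(\sigma)$ whenever all totals that carry a bundle of size at least $\sigma$ are integers.*

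*Proof:* It suffices to treat one chain. We split the proof into three steps.

**Step 1: short blocks.** In each class $\mathcal K$, give pattern $\pi$ to $\lfloor Y_{\mathcal K\pi}\rfloor$ blocks. Cut the remaining blocks into single buses, which maximizes their number of bundles. The class loses nothing at thresholds $\sigma$ up to its scale or above its block size. In between, it loses $O(1)$ bundles. Thus each $\sigma$ is affected by $O(1)$ classes, for a total loss of $O(1)$.

**Step 2: heads.** In a class $\mathcal K=(t,h)$, use each pattern $\pi$ exactly $\lfloor Y_{\mathcal K\pi}\rfloor$ times, and add empty patterns for the remaining heads. Distribute these patterns so that heads of smaller grain release at least as many pieces. The number of released pieces grows by
$$\Delta=\sum_\pi\{Y_{\mathcal K\pi}\}(h-r(\pi)).$$

For every $j$, the heads of grain at most $j$ release at least as much as they did in the plan. Indeed, if there are $m$ such heads, they previously held $m$ units of pattern weight. They now hold the $m$ units with the largest values of $r$, and replacing weight by the empty pattern can only increase $r$.

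Match the old and new released volume in increasing order of grain. This moves every pack, fractionally, to pieces of rank $t$ and no larger grain, and it leaves the volume of $\Delta$ pieces free. Fill that volume with $\Delta$ packs of shape $(1,t)$.

A pattern $\pi$ has at most $\|\pi\|/2^t\le\Lambda(h-r(\pi))$ bundles. The $\Lambda\Delta$ new bundles of size $2^t$ are therefore at least as numerous as the discarded ones. As in Step 1, the class loses nothing up to its scale, and the total loss at any threshold is $O(1)$.

**Step 3: packs.** We now have whole pieces, to which packs are assigned fractionally. A pack of rank $u$ lies on pieces of grain at most $u$ and rank at least $u$. Let $P_{au}$ denote the updated totals, and let $P_u=\sum_aP_{au}$.

Process the ranks downward. On reaching $u$, every remaining piece has rank at most $u$. The pieces hold all packs of ranks at most $u$, and an additional amount $\chi_{u+1}\in[0,1)$ of rank $u$, initially zero. Let $D_u=P_u+\chi_{u+1}$.

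Order the pieces of rank $u$ by decreasing grain. We may assume that the amount $D_u$ fills an initial segment of this order. Otherwise, exchange rank-$u$ volume on a later piece with idle or lower-rank volume on an earlier piece. The lower-rank volume moves to a grain that is no larger, so the exchange is allowed.

We consume the first $z_u$ pieces, according to three cases.

- If $D_u$ is an integer, set $z_u=D_u$ and $\chi_u=0$.
- If the piece holding the fraction $\{D_u\}$ has grain $u$, it holds no lower rank. Set $z_u=\lceil D_u\rceil$ and $\chi_u=0$.
- Otherwise, set $z_u=\lfloor D_u\rfloor$ and $\chi_u=\{D_u\}$. Replace that fraction by an equal amount of rank $u-1$, which needs half the volume.

In every case, $z_u\ge\sum_a\lfloor P_{au}\rfloor$ and $P_u-z_u\le\chi_u-\chi_{u+1}$. Cut the consumed pieces into $\lfloor P_{au}\rfloor$ packs of shape $(a,u)$ for each $a$, and use shape $(1,u)$ for the rest. The unconsumed pieces of grain $u$ are empty and are discarded. Halve the other pieces of rank $u$, together with their contents.

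No pack has more than $\Lambda$ bundles, and shape $(1,u)$ has exactly $\Lambda$. So the net number of bundles lost at rank $u$ is at most $\Lambda(P_u-z_u)$. Over the ranks with $2^u\ge\sigma$, these bounds telescope to less than $\Lambda$. Only $O(1)$ other ranks carry sizes at least $\sigma$, and each loses at most $M\Lambda$ bundles.

This proves the first claim. The second holds because every pattern and pack is produced at least as often as its original total rounded down. The construction needs only sorting and arithmetic on multiplicities, so it takes polynomial time. □

## 6. Approximation Scheme Based on Spare Bundles

By Proposition 5, $R$ spare bundles of size at least $X$ repair the rounding at all thresholds up to $X$. We obtain spares that are as large as possible, and use the absence of larger ones to decompose the rest of the problem.

### 6.1. Releasing Spare Bundles

If $I\le\lceil R/\epsilon\rceil$, enumerate all allocations with bus counts in $\mathcal G$. Otherwise, consider a padded allocation of cost at most OPT. *Fix* its $\lceil R/\epsilon\rceil$ costliest routes, and let $\tau$ be the least of their costs. Then $R\tau\le\epsilon\,\mathrm{OPT}$. Every other route satisfies
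$$C_i\ge d_i:=\min\{\sigma\in S:g_i(\sigma)\le\tau\}.$$

Two kinds of moves are allowed on unfixed routes.

(a) If route $i$ has a large bundle of $n$ buses, form a spare from $\lfloor2n/M\rfloor\ge n/M$ of the buses that (5) keeps idle for it. The *value* of this move is $C_i/M$.

(b) Suppose route $i'$ has between 2 and $M$ buses of capacity $\kappa$, and route $i$ has $d_i\le\kappa$ and $C_i>M\kappa$. Give $i'$ the bundle of $i$. From the old bundle of $i'$, give one bus to $i$ and keep one as a spare. The value of this move is $\kappa$.

Each move yields a spare whose size is at least its value. Move (a) costs nothing. Move (b) costs at most $\tau$, since $i'$ gains capacity and $i$ keeps at least $d_i$.

Repeatedly perform a move of largest value and fix the routes involved. Stop after $R$ moves or when no move remains. Let $X$ be the value of the $R$th move, or zero if there are fewer than $R$ moves. Delete the fixed routes, their buses, and the spares from the instance.

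Call a type *low* if its capacity is at most $X$, and *high* otherwise. Call a capacity $\kappa>X$ *active* if some remaining route has at least two buses of that capacity.

**Proposition 6** *The total cost, including the fixed routes, is at most $(1+\epsilon)\mathrm{OPT}$, and the remaining allocation is padded. Moreover:*

(i) *If $X>0$, there are $R$ spares of size at least $X$.*

(ii) *Remaining bundles of low types have size at most $MX$, and those of high types are small.*

(iii) *If $\kappa$ is active and a remaining route has $d_i\le\kappa$, then $C_i\le M\kappa$.*

*Proof:* The moves cost at most $R\tau$. For each type, the number of deleted buses is at most the contribution to (5) of the fixed routes' original bundles. So the remaining allocation is padded.

Unfixed routes keep their bundles, so no new move ever appears. The values of successive moves are thus non-increasing, which gives (i). Also, no remaining move has value above $X$.

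By the absence of such a move (a), every remaining large bundle has size at most $MX$, and hence belongs to a low type. Small bundles of low types also have size at most $MX$. This gives (ii). Part (iii) follows from (ii) and the absence of a move (b) of value $\kappa>X$. □

The spares do not help above $X$, so we need integrality there. Call a plan for the low types *regular* if all totals that carry a size above $MX$ are zero, and all totals that carry a size in $(X,MX]$ are integers. There are at most $D=O(1)$ totals of the latter kind.

**Lemma 1** *There is a set of fewer than $\Lambda^D$ low types with the following property. After their bundles of size above $X$ are reserved and the corresponding buses are removed, the other bundles of the low types have a regular plan whose profile is at least as large.*

*Proof:* Apply Proposition 4. By Proposition 6(ii), totals that carry a size above $MX$ vanish. The contributions of one type to the $D$ totals in question form an element of the group $(\frac1\Lambda\mathbb Z/\mathbb Z)^D$, which has order $\Lambda^D$.

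Any $\Lambda^D$ elements of this group contain a nonempty subfamily with sum zero, because two partial sums coincide. Set such subfamilies aside until fewer than $\Lambda^D$ types remain. Reserve all bundles of size above $X$ on these remaining types. Their reduced families are still padded, so Proposition 4 applies again, and they now contribute zero to all totals that carry a size above $X$. □

The reserved bundles stay available to the routes. The fixed routes and their final bundles, $\tau$, $X$, the spares, and the reserved bundles have polynomially many possibilities. For the reserved bundles, we choose $O(1)$ types and $O(1)$ counts between 0 and $I$. The algorithm enumerates all these possibilities.

### 6.2. Decomposition Across Scales

A *cut sequence* consists of capacities $T_1<\dots<T_m$, possibly none, with $T_1\ge MX$ and $T_{r+1}\ge M^2T_r$. Set $T_0=0$ and $T_{m+1}=\infty$. *Group* $r\in\{0,\dots,m\}$ contains the routes and types with
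$$T_r<d_i\le T_{r+1},\qquad T_r/M<\kappa_k\le T_{r+1}/M.$$
All low types belong to group 0. A high type in group $r\ge1$ is *flexible* if $\kappa_k<M^2T_r$. A high type in group 0 is flexible if $\kappa_k<MX$.

A *handover* $H_r$ is a multiset of at most $I$ sizes from $S\cap(T_r/M,MT_r]$. We set $H_0=H_{m+1}=\emptyset$. There are polynomially many handovers for each cut.

**Lemma 2** *For the allocation of Proposition 6, there are a cut sequence and handovers with the following properties. High types that are not flexible supply only single buses. Routes of group $r$ use only types of group $r$, except for bundles with sizes $H_{r+1}$, which come from flexible types of group $r+1$.*

*Proof:* Choose each cut as the smallest active capacity allowed by the definition, and stop when none exists. An active capacity in group $r$ is smaller than $T_{r+1}$. By this choice of cuts, its types are flexible.

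By Proposition 6(ii), bundles from groups below $r$ have size at most $T_r$. They cannot serve a route of group $r$, which has $C_i\ge d_i>T_r$.

If $r<m$, Proposition 6(iii) gives $C_i\le MT_{r+1}\le T_{r+2}/M$ for such a route. Hence its type belongs to group $r$ or $r+1$. In the second case, the type is flexible and $C_i\in(T_{r+1}/M,MT_{r+1}]$. □

### 6.3. Solving the Subproblems

Fix $(T_r,H_r)$ and $(T_{r+1},H_{r+1})$. Small bundles of the flexible types of group $r$ have $O(1)$ distinct sizes. We can therefore list all attainable multisets of at most $I$ such bundles, each with a realization, by adding one type at a time.

For each listed multiset that contains $H_r$, form a *pool* as follows. Remove $H_r$, add $H_{r+1}$, and add the buses of the group's other high types as single-bus bundles. At most $I$ single buses per type are needed.

For $r\ge1$, assign the routes of the group to the pool by minimum-cost bipartite matching.

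For $r=0$, also add the reserved bundles, and let $\nu_0$ be the profile of the pool. Solve
$$\begin{aligned}\min\ &\sum_{i}\sum_{\sigma\in S}g_i(\sigma)x_{i\sigma}\\ \text{s.t. }\ &\sum_{\sigma\in S}x_{i\sigma}=1\quad\text{for all }i,\qquad \boldsymbol x\ge0,\\ &\sum_i\sum_{\sigma'\ge\sigma}x_{i\sigma'}\le\nu_0(\sigma)+\nu(\sigma)\quad\text{for all }\sigma\in S,\\ &\nu\text{ is the profile of a regular plan for the low types.}\end{aligned}\tag{6}$$
Here $i$ ranges over group 0, and variables of infinite cost are omitted. Model (6) is a mixed-integer linear program with $O(1)$ integer variables. Such programs are solvable in polynomial time (Lenstra 1983).

**Lemma 3** *A feasible solution of (6) can be converted in polynomial time into an assignment of no greater cost that uses only the pool, the low types, and the spares.*

*Proof:* If $X=0$, there are no low types and $\nu=0$. Otherwise, round the plan by Proposition 5. Regularity prevents any loss at thresholds above $X$, and the $R$ spares cover the loss at the other thresholds. In both cases, we obtain actual bundles whose profile $\nu''$ is at least $\nu_0+\nu$.

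With right side $\nu''$, the constraints on $\boldsymbol x$ describe a network flow. Each route sends one unit to a size. The flow then descends through the sizes to a sink, and the arc leaving $\sigma$ has the integer capacity $\nu''(\sigma)$. Hence there is an integral $\boldsymbol x$ of no greater cost.

Match routes to bundles in decreasing order of size. Each route receives at least the size it selected, and $g_i$ is non-increasing. □

For each subproblem, keep the cheapest assignment over all pools.

**Algorithm 1: Approximation Scheme for Separable Costs**

1. Round the capacities and form the costs $g_i$.
2. Enumerate the choices of Section 6.1. Discard those that exceed a bus count, leave some $d_i$ undefined, or violate Proposition 6(i).
3. For each choice, build an acyclic graph whose nodes are the pairs $(T,H)$. Join pairs whose cuts may be consecutive, using the cost of the subproblem's assignment as the arc length. Find a shortest path from $(0,\emptyset)$ to $(\infty,\emptyset)$.
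4. Add the fixed routes, and return the cheapest allocation found. If none is found, return any allocation.

*Proof of Theorem 1:* There are polynomially many choices, nodes, and pools, so the running time is polynomial.

Along any path, the groups partition the remaining routes and types. Each handover is produced by one group and used only by the preceding group. Every path therefore gives a feasible allocation.

Consider the choice supplied by Proposition 6 and Lemma 1, and the path supplied by Lemma 2. For $r\ge1$, the allocation of Proposition 6 is a feasible matching for one of the pools. For $r=0$, it gives a feasible solution of (6) for one of the pools, by Lemma 1, and Lemma 3 adds no cost. Including the fixed routes, this path has $g$-cost at most $(1+\epsilon)\mathrm{OPT}$. Restoring the original capacities cannot increase the cost. □

*Proof of Theorem 2:* Choose $\epsilon'$, the reciprocal of an integer, with $(1+\epsilon')^3(1+12\epsilon')\le1+\epsilon$. Apply Theorem 1 to each member of the list in Proposition 3, both with accuracy $\epsilon'$. Return the allocation with the smallest value of $V((1+\epsilon')\boldsymbol C)$. Since $V\le W$ and $W_0\ge0$,
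$$V((1+\epsilon')\boldsymbol C)\le(1+\epsilon')^2(1+12\epsilon')v^*.$$
Both claims now follow from Proposition 2. □

## 7. Conclusion

One-type-per-route allocation admits an approximation scheme for every fleet and all nonnegative, non-increasing separable costs, with exact bus counts and an arbitrarily small capacity tolerance. For DrFRAM with a fixed number of samples or product components, this yields near-optimal cost under that tolerance, and the sharp threshold $1+\omega$ without it. The degree of the polynomial grows very quickly as $\epsilon$ decreases, so we make no claim of practical speed. Whether the degree can be made independent of $\epsilon$ remains open.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

(i) We adapt the Partition reduction of Sun et al. (2023). Let integers $\alpha_i\ge2$ sum to $2\beta$. Take two types, each with $\beta$ buses of capacity one. Route $i$ has two stops with arrivals $\alpha_i-1$ and $1$, and nobody alights.

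A partition gives $C_i=\alpha_i$ for all $i$, and value one. If no partition exists, every allocation has some $C_i\le\alpha_i-1$. That route fills at its first stop and abandons the only passenger at its second stop, so the value is $1+\omega$.

(ii) Take an instance of 3-Partition with $3K$ integers $\alpha_i\in(\beta/4,\beta/2)$ that sum to $K\beta$. This problem is NP-hard for polynomially bounded $\beta$ (Garey and Johnson 1979). Use $K$ types, each with $\beta$ buses of capacity two, and one-stop routes with arrivals $\alpha_i$.

A solution gives $v^*\le1/2$. If there is none, every allocation gives some route at most $\alpha_i-1$ buses, so $v^*\ge(1+1/\beta)/2$. A fully polynomial scheme would distinguish these cases.

(iii) Under the hypothesis, Manurangsi (2017, Lemma 4) shows that the following cases are NP-hard to distinguish for a hypergraph and any fixed $\delta>0$. In the first, some set of exactly half the vertices contains at least a $1/2-\delta$ fraction of the hyperedges. In the second, every such set contains at most a $\delta$ fraction.

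Create one single-stop route and one bus per vertex. Half the buses have capacity one, and the others have capacity $\lceil1/\delta\rceil$. Each hyperedge is a scenario with one passenger on each of its routes and none elsewhere. A scenario costs at most $\delta$ if all its routes have the larger buses, and costs one otherwise. The two cases give $v^*\le1/2+2\delta$ and $v^*\ge1-\delta$. □

### A.2. Proof of Proposition 4

Fix a type with $\eta$ buses. If it is a single short block, use its part of the family as the pattern. Otherwise, measure sizes in buses, so that its grain is zero. Let $U=\Lambda2^t$, so that the head has $hU$ buses, and let $A$ be the number of buses in large bundles. A bundle of $a2^e$ buses can be represented by the amount $a/\Lambda$ of pack $(a,e)$. This preserves both its volume and its contribution to the profile.

**Case 1: $A<M^2$.** Turn all idle buses into single-bus bundles. For each $a\in[M]$, group the bundles of $a$ buses into as many whole packs of rank zero as possible. The ungrouped small bundles and the large bundles use fewer than $M\Lambda+M^2\le s$ buses, and this number is congruent to $\eta$, hence to $s$, modulo $\Lambda$.

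Place them in the short block and add whole packs until it is exactly full. Give the head the empty pattern. The remaining packs exactly fill the head and the tail.

**Case 2: $A\ge M^2$.** We have $\eta-hU<s+U\le(3M+1)U$ and $h\ge M\Lambda\ge(M+1)(3M+1)$. Thus $\eta\le hU(M+2)/(M+1)$. Together with (5), this gives
$$A+A/M\le hU.\tag{7}$$

Write each large bundle size as $a2^e$ with $a\in[M]$. Let $\pi$ consist of those with $e\ge t$, and let $A_1=\|\pi\|$.

- If $A\ge MU$, give the head the pattern $\pi$. It releases at least $hU-A_1-U\ge hU-A_1-A/M$ buses.
- If $A<MU$, give weight $1/\Lambda$ to the pattern consisting of $\Lambda$ copies of $\pi$, and the remaining weight to the empty pattern. The number $\Lambda A_1$ is a multiple of $U$ and is less than $M\Lambda U\le hU$. So this pattern fits, and the head releases exactly $hU-A_1$ buses on average.

Represent the other large bundles by packs on the head. This leaves room for at least $hU-A-A/M$ buses there, which is nonnegative by (7).

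Put small bundles into the short block until none remain or fewer than $M$ of its buses are free. If some remain, then by (5) and $A/M\ge M$, they use at most
$$\eta-A-2A/M-(s-M)\le(\eta-s-hU)+(hU-A-A/M)$$
buses. The first term is the size of the tail, and the second is at most the room left on the head. So these bundles fit as packs of rank zero.

In both cases, the type contributes multiples of $1/\Lambda$ to the totals, and the only new bundles are single buses. □
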